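# A Short Proof of the Approximation Guarantee for Influence Maximization with Partial Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Umrawal, Robson, Aggarwal, and Quinn that interpolating nested $(1-1/e)$-approximate seed sets gives a $(1-1/e)$-approximate allocation of discounts at every real budget. We prove it in two displayed steps, for every monotone submodular objective and every such sequence of seed sets. The proof uses only diminishing marginal gains. It needs neither convexity of the multilinear extension in any direction nor a description of the optimal value as a function of the budget. For greedy seed sets, a direct argument also removes the rounding step and the appeal to the discrete greedy guarantee.

## 1 Introduction

A marketer who can offer discounts has many more ways to spend a budget than one who can only give products away. Choosing the recipients of free products is *discrete influence maximization* (DIM) [Kempe et al. 2003]. Choosing discounts, when each user adopts with probability equal to the discount, is *fractional influence maximization* (FIM).

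Umrawal et al. [2026] showed that good nested solutions to DIM already solve FIM. Their algorithm, MLE-Greedy, gives free products in the order supplied by a DIM oracle and offers the leftover budget to the next user. Their main result (Theorem 5 there, with Theorem 4 as a consequence) says that this preserves the factor $1-1/e$ at every budget.

Their proof first characterizes the fractional optimum and shows that its value is convex between consecutive integer budgets. We show that the guarantee can be reached without this theory.

### 1.1 Our Contributions

1. We prove the full theorem, for an arbitrary oracle, from the definition of submodularity. One comparison of two slopes moves any competing allocation to an edge of the cube, and the oracle's guarantee is applied at the two ends of that edge (Section 4.2).
2. For the greedy oracle, we prove the bound directly at every real budget, with no rounding. An example shows why arguments of this kind cannot cover all oracles (Section 4.3).

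Neither proof depends on the other or on any cited result.

### 1.2 Literature Review

*1.2.1 Influence Maximization.* The closest work is [Umrawal et al. 2026], with its preliminary version [Umrawal et al. 2023]. It contains the only proof we know of the statement for arbitrary oracles. Bhimaraju et al. [2024] obtain the factor $1-1/e$ when adoption probabilities are affine in the discount. Our comparison with that work is limited to its statement.

*1.2.2 Rounding the Multilinear Extension.* Shifting mass between two coordinates until one becomes integral is the pipage move of Ageev and Sviridenko [2004], developed for submodular functions by Calinescu et al. [2011]. These authors, and Umrawal et al., justify it by convexity along the direction $\mathbf e_i-\mathbf e_j$. We borrow the move and justify it by an exact first-order identity. We claim no new rounding theorem.

*1.2.3 Greedy Analysis with Real Budgets.* The recurrence in Section 4.3 is that of Nemhauser et al. [1978] with a fractional last step. Related analyses appear in [Wolsey 1982] for concave objectives, in [Kulik et al. 2021] for the interpolated greedy value under a knapsack constraint, and in [Perrault et al. 2020], which also discusses budgets that hold in expectation. Section 4.3 only observes that this method applies directly to FIM.

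### 1.3 Organization

Section 2 derives the facts we need, and Section 3 states the problem. Section 4 contains the proofs, and Section 5 concludes.

## 2 Background

### 2.1 Submodularity

Let $\Omega=\{1,\dots,n\}$ with $n\ge1$. Throughout, $f:2^\Omega\to\mathbb R$ is *monotone* and *submodular*:

$$f(A\cup\{i\})-f(A)\ \ge\ f(B\cup\{i\})-f(B)\ \ge\ 0\qquad\text{for } A\subseteq B\subseteq\Omega\setminus\{i\}.$$

We write $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbf e_i=\mathbf 1_{\{i\}}$. A coordinate is *fractional* if it lies in $(0,1)$.

### 2.2 The Multilinear Extension

Take independent uniform variables $U_1,\dots,U_n$ on $[0,1)$. For $\mathbf y\in[0,1]^n$, let $R(\mathbf y)=\{i:U_i<y_i\}$. The *multilinear extension* of $f$ and its *slopes* are

$$F(\mathbf y)=\mathbb E\,f(R(\mathbf y)),\qquad F_i(\mathbf y)=\mathbb E\big[f(R(\mathbf y)\cup\{i\})-f(R(\mathbf y)\setminus\{i\})\big].$$

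Conditioning on all variables other than $U_i$ gives

$$F(\mathbf y+h\mathbf e_i)=F(\mathbf y)+hF_i(\mathbf y)\qquad\text{whenever } 0\le y_i+h\le1. \tag{1}$$

If $\mathbf y\le\mathbf z$ coordinatewise, then $R(\mathbf y)\subseteq R(\mathbf z)$, so the definition in Section 2.1 gives

$$F_i(\mathbf y)\ge F_i(\mathbf z)\ge0. \tag{2}$$

Finally, on an edge of the cube only one element is random:

$$F(\mathbf 1_T+\theta\mathbf e_j)=(1-\theta)f(T)+\theta f(T\cup\{j\})\qquad\text{for } j\notin T,\ \theta\in[0,1]. \tag{3}$$

## 3 Problem Formulation

In the marketing application, $f(S)$ is the expected size of the cascade seeded by $S$, which is monotone and submodular under the independent cascade model [Kempe et al. 2003]. Then $F(\mathbf y)$ is the expected cascade size under discounts $\mathbf y$. We work with general $f$.

**Problem 1 (FIM).** *Given a budget $t\in[0,n]$, maximize $F(\mathbf y)$ over $\mathbf y\in[0,1]^n$ subject to $\langle\mathbf 1,\mathbf y\rangle\le t$.*

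Let $\mathbf x^*(t)$ denote a maximizer. A *chain* is a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_n=\Omega$ with $|S_m|=m$. For $0<\alpha\le1$, it is *$\alpha$-approximate* if

$$f(S_m)\ge\alpha f(T)\qquad\text{for all } m \text{ and all } T\subseteq\Omega \text{ with } |T|=m. \tag{4}$$

It is *greedy* if each $S_{m+1}$ adds to $S_m$ an element of largest marginal gain.

Write $t=k+\theta$, where $k=\min\{\lfloor t\rfloor,n-1\}$ and $\theta\in[0,1]$. The *path* of a chain is

$$\mathbf x(t)=(1-\theta)\mathbf 1_{S_k}+\theta\,\mathbf 1_{S_{k+1}}. \tag{5}$$

It is continuous and piecewise linear, and $\mathbf x(t)$ is the output of MLE-Greedy at budget $t$.

## 4 Main Results

### 4.1 Approximation Guarantee

**Theorem 1** ([Umrawal et al. 2026, Theorems 4 and 5]). *For every $(1-1/e)$-approximate chain and every $t\in[0,n]$, the point $\mathbf x(t)$ is feasible at budget $t$ and*

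$$F(\mathbf x(t))\ge(1-1/e)\,F(\mathbf x^*(t)).$$

*When $f(\emptyset)\ge0$, this conclusion holds for every greedy chain.*

The first assertion is the case $\alpha=1-1/e$ of Theorem 2 below, and the second is Theorem 3. The condition $f(\emptyset)\ge0$ is implicit in the original statement, since (4) with $m=0$ and $\alpha<1$ forces it.

### 4.2 Near-Optimal Path

**Theorem 2.** *For every $\alpha$-approximate chain and every $t\in[0,n]$, the point $\mathbf x(t)$ is feasible at budget $t$, and $F(\mathbf x(t))\ge\alpha F(\mathbf y)$ for every $\mathbf y$ feasible at that budget.*

*Proof.* **Feasibility.** By (5), $\mathbf x(t)$ lies in the cube and its coordinates sum to $k+\theta=t$.

**Near-optimality.** Slopes are non-negative and $t\le n$, so by raising coordinates we may assume $\langle\mathbf 1,\mathbf y\rangle=t$.

If $\mathbf y$ has two fractional coordinates, name them $i$ and $j$ so that $F_i(\mathbf y)\ge F_j(\mathbf y)$, and put $\delta=\min\{1-y_i,\,y_j\}$. First raise $y_i$ by $\delta$, and then lower $y_j$ by $\delta$. By (1) and (2), the total change in $F$ is

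$$\delta F_i(\mathbf y)-\delta F_j(\mathbf y+\delta\mathbf e_i)\ \ge\ \delta F_i(\mathbf y)-\delta F_j(\mathbf y)\ \ge\ 0. \tag{6}$$

The new point lies in the cube, has the same sum, and has fewer fractional coordinates. By repeating the move, we may assume that at most one coordinate is fractional. Since the sum is $k+\theta$, this means $\mathbf y=\mathbf 1_T+\theta\mathbf e_\ell$ for some $T$ of size $k$ and some $\ell\notin T$. Then

$$\alpha F(\mathbf y)=(1-\theta)\,\alpha f(T)+\theta\,\alpha f(T\cup\{\ell\})\ \le\ (1-\theta)f(S_k)+\theta f(S_{k+1})=F(\mathbf x(t)). \tag{7}$$

Here both equalities are (3), and the inequality is (4) at sizes $k$ and $k+1$. $\square$

Only $S_k$ and $S_{k+1}$ enter the proof, so the oracle may stop once it has produced them.

**Remark 1 (Comparison with the original proof).** In the numbering of [Umrawal et al. 2026], line (6) does the work of their Theorem 2 together with the directional convexity imported in their Theorem 1. Line (7) compares the competitor with the chain without passing through fractional optima at other budgets. This removes the integrality of optima at integer budgets (their Corollaries 2.1 and 2.2), the analysis of extreme points (in their Theorem 3), and the convexity of the optimal value between integers (their Corollary 3.1).

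### 4.3 Greedy Path

The classical guarantee of Nemhauser et al. [1978] says that greedy chains satisfy (4) with $\alpha=1-1/e$, so citing it would complete Theorem 1. Its proof, however, extends to real budgets at no extra cost.

**Theorem 3.** *Suppose $f(\emptyset)\ge0$. For every greedy chain and every $t\in[0,n]$, the point $\mathbf x(t)$ is feasible at budget $t$, and $F(\mathbf x(t))\ge(1-1/e)F(\mathbf y)$ for every $\mathbf y$ feasible at that budget.*

*Proof.* Feasibility is as before. If $t=0$, then $\mathbf y=\mathbf x(0)=\mathbf 0$ and the claim follows from $f(\emptyset)\ge0$.

Let $t>0$, and set $g_m=f(S_{m+1})-f(S_m)\ge0$ for $0\le m<n$. By the greedy rule and submodularity, adding an element to any superset of $S_m$ gains at most $g_m$. Hence every $A\subseteq\Omega$ satisfies

$$f(A)\le f(S_m\cup A)\le f(S_m)+|A|\,g_m.$$

Take $A=R(\mathbf y)$, whose expected size is at most $t$. Averaging shows that the gap $D(s)=F(\mathbf y)-F(\mathbf x(s))$ satisfies $D(m)\le t g_m$. By (3), for $0\le h\le1$,

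$$D(m+h)=D(m)-hg_m\le(1-h/t)\,D(m). \tag{8}$$

Go from $0$ to $t$ in $k$ steps of length $1$ and one step of length $\theta$. Each step length $h$ satisfies $0\le1-h/t\le e^{-h/t}$, and the lengths sum to $t$. The product of the factors in (8) therefore lies in $[0,1/e]$. Since $0\le D(0)=F(\mathbf y)-f(\emptyset)\le F(\mathbf y)$, we obtain $D(t)\le F(\mathbf y)/e$. $\square$

**Remark 2 (General chains require independence).** The last proof uses only the expected size of $R(\mathbf y)$. No argument limited to that information can prove Theorem 1 for all chains.

To see this, let $f$ count the cells of a $3\times6$ grid covered by a selection from five sets: the rows $A_1,A_2,A_3$, the left half $C$, and a set $Z$ of two cells in $A_2$. The best values at sizes $1,\dots,5$ are $9,12,18,18,18$. The order $A_1,Z,A_3,A_2,C$ has values $6,8,14,18,18$, so its chain is $2/3$-approximate, and hence $(1-1/e)$-approximate. A fair choice between $\{C\}$ and $\{A_1,A_2,A_3\}$ has expected size $2$ and expected value $27/2$. Yet $F(\mathbf x(2))=8<(1-1/e)\cdot27/2$.

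## 5 Conclusion and Future Work

The guarantee for MLE-Greedy follows from two observations. Moving discount to the user with the larger slope never lowers influence, and on an edge of the cube influence is an average of two discrete values. For greedy chains, even the first observation is unnecessary.

Any better chain gives a better path. For non-negative $f$, Bienkowski et al. [2026] construct $(1/1.373)$-approximate chains, though not in polynomial time, and Theorem 2 carries that factor to all real budgets. A natural next question is whether coordinatewise non-decreasing paths through the interior of the cube can achieve a better worst-case factor than paths along its edges.

## References

A. A. Ageev and M. I. Sviridenko. 2004. "Pipage rounding: A new method of constructing algorithms with proven performance guarantee." *Journal of Combinatorial Optimization*, 8, 3, 307–328.

A. Bhimaraju, E. W. Robson, L. R. Varshney, and A. K. Umrawal. 2024. "Fractional budget allocation for influence maximization under general marketing strategies." In: *Proc. 33rd ACM CIKM*, 3627–3631.

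M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. 2026. "Incremental submodular maximization: Better than greedy." arXiv:2606.28558.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2011. "Maximizing a monotone submodular function subject to a matroid constraint." *SIAM Journal on Computing*, 40, 6, 1740–1766.

D. Kempe, J. Kleinberg, and É. Tardos. 2003. "Maximizing the spread of influence through a social network." In: *Proc. 9th ACM SIGKDD*, 137–146.

A. Kulik, R. Schwartz, and H. Shachnai. 2021. "A refined analysis of submodular greedy." arXiv:2102.12879.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. "An analysis of approximations for maximizing submodular set functions—I." *Mathematical Programming*, 14, 1, 265–294.

P. Perrault, J. Healey, Z. Wen, and M. Valko. 2020. "Budgeted online influence maximization." In: *Proc. 37th ICML*. arXiv:2604.19672.

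A. K. Umrawal, V. Aggarwal, and C. J. Quinn. 2023. "Fractional budget allocation for influence maximization." In: *Proc. 62nd IEEE CDC*, 4327–4332.

A. K. Umrawal, E. W. Robson, V. Aggarwal, and C. J. Quinn. 2026. "Maximizing the spread of influence through a social network using partial incentives." *Journal of Artificial Intelligence Research*, 86, Article 15.

L. A. Wolsey. 1982. "Maximising real-valued submodular functions: Primal and dual heuristics for location problems." *Mathematics of Operations Research*, 7, 3, 410–425.
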